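\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\bbx}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bs}{\boldsymbol{\beta}^*}
\newcommand{\bt}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Consistency of the Lasso from a single maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lasso fits a linear regression by least squares over an $\ell^1$ ball.
Chatterjee gave an explicit bound on its mean squared prediction error,
valid for bounded covariates with arbitrary dependence and Gaussian errors.
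This note gives a shorter proof, which bounds the prediction error by one
maximum over pairs of vertices of the ball and controls that maximum by one
Taylor expansion. The proof yields smaller constants and requires only two
moments of the errors.
\end{abstract}
\maketitle

\section{Introduction}\label{intro}
The Lasso of Tibshirani~\cite{tibs96} estimates the coefficients of a linear
regression by minimizing the residual sum of squares among all vectors of
$\ell^1$ norm at most $K$. It is used mainly when the number $p$ of
covariates is large compared to the number $n$ of observations. Much of its
theory, for which see B\"uhlmann and van de Geer~\cite{bg11}, restricts the
correlations between the covariates. No such restriction is needed for
consistent prediction. Results of this kind are due to Juditsky and
Nemirovski~\cite{jn00}, Greenshtein and Ritov~\cite{gr04} and Bartlett,
Mendelson and Neeman~\cite{bmn12}, among others.

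Chatterjee~\cite{chatterjee13} gave an explicit bound with an elementary
proof in two stages. The first stage bounds the error at the observed
covariates, by conditioning on them and estimating a maximum of Gaussian
variables. The second passes to a new observation by comparing the sample and
population second moment matrices, using Hoeffding's inequality and a maximal
inequality for sub-Gaussian variables.

The aim of this note is to prove the same bound in one stage. The first order
condition for the Lasso bounds the prediction error, up to a term of mean
zero, by the value at $(\bt,\bt)$ of a centered sum $S(\bu,\bv)$, where $\bt$
is the estimator. This sum is affine in each argument, so it is largest at a
pair of vertices of the $\ell^1$ ball. The expected maximum over these pairs
is then bounded by Taylor's theorem. There is no intermediate in-sample bound,
no Gaussian computation and no moment generating function, and neither
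symmetrization nor contraction takes their place. The whole argument is in
Section~\ref{proofs} and the Appendix, and quotes no outside result.

\section{The setup}\label{setup}
Let $\bbx=(X_1,\ldots,X_p)$ be a random vector of covariates with
\begin{equation}\label{range}
\max_{1\le j\le p}|X_j|\le M \quad\text{almost surely},
\end{equation}
and let the response be $Y=\bs\cdot\bbx+\ve$ for an unknown $\bs\in\rr^p$.
Of the error we ask only that
\begin{equation}\label{error}
\ee(\ve^2)=\sigma^2<\infty \quad\text{and}\quad \ee(\ve X_j)=0
\ \text{ for every } j.
\end{equation}
In \cite{chatterjee13} the error is $N(0,\sigma^2)$ and independent of
$\bbx$, which is a special case of \eqref{error}. The data
$(Y_1,\bbx_1),\ldots,(Y_n,\bbx_n)$ are i.i.d.\ copies of $(Y,\bbx)$,
independent of $(Y,\bbx)$ itself. We write $\ve_i:=Y_i-\bs\cdot\bbx_i$.

\section{Prediction error}\label{spe}
An estimator $\bt$ predicts the new response by $\bt\cdot\bbx$. Its `mean
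squared prediction error' compares this with the prediction made by the true
coefficients:
\[
\mathrm{MSPE}(\bt):=\ee(\bt\cdot\bbx-\bs\cdot\bbx)^2.
\]
Let $\Sigma$ be the matrix with entries $\ee(X_jX_k)$, and put
$\|\bx\|_\Sigma^2:=\bx\cdot\Sigma\bx$. Since $\bbx$ is independent of the
data, integrating over $\bbx$ first gives
\[
\mathrm{MSPE}(\bt)=\ee\|\bt-\bs\|_\Sigma^2.
\]

\section{Prediction consistency of the Lasso}\label{main}
For $K>0$, the Lasso estimator $\bt^K$ is any measurably chosen minimizer of
\[
\sum_{i=1}^n (Y_i-\bb\cdot\bbx_i)^2
\]
over the ball $B:=\{\bb\in\rr^p: |\beta_1|+\cdots+|\beta_p|\le K\}$. The main
result is the following.

\begin{thm}\label{lassothm}
In the setting of Section~\ref{setup}, if $\sum_{j=1}^p|\beta_j^*|\le K$, then
\[
\mathrm{MSPE}(\bt^K)\le \bigl(2KM\sigma+8K^2M^2\bigr)\sqrt{\frac{\log(2p)}{n}}.
\]
\end{thm}

This contains Theorem~1 of \cite{chatterjee13}, whose bound
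\[
2KM\sigma\sqrt{\frac{2\log(2p)}{n}}+8K^2M^2\sqrt{\frac{2\log(2p^2)}{n}}
\]
is larger by a factor of at least $\sqrt2$ for all values of the parameters.

Neither the rate nor the possibility of working with two moments is new.
Juditsky and Nemirovski~\cite{jn00} obtained bounds of this order for convex
aggregation with errors of finite variance, and Lecu\'e~\cite{lecue13} showed
that least squares over a convex hull attains the optimal rate when the
response is bounded. The closest earlier argument besides that of
\cite{chatterjee13} is perhaps the one of Greenshtein and Ritov~\cite{gr04}.
They write the risk as a quadratic form in $(-1,\bb)$, and control it by the
largest error among the sample second moments of $(Y,\bbx)$. That is also a
single maximum, but it includes the fluctuation of $\sum Y_i^2$, so as it
stands it does not give a bound linear in $\sigma$.

The separate devices used below are known as well. The first order condition
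is the projection inequality that begins the proof in \cite{chatterjee13}.
Expanding a quadratic function of a mixture as an average over pairs is
familiar in aggregation; see Audibert~\cite{audibert04}. The sources of the
maximal inequality are given in the Appendix. The contribution of this note is
to combine them so that one application of that inequality proves the
theorem, constants included.

\section{Estimated prediction error}\label{estimated}
Averaging over the observed covariates in place of a new one gives the
`estimated mean squared prediction error'
\[
\widehat{\mathrm{MSPE}}(\bt):=\frac1n\sum_{i=1}^n
(\bt\cdot\bbx_i-\bs\cdot\bbx_i)^2.
\]
The next bound is not needed for Theorem~\ref{lassothm}, but it follows by the
same method. It is Theorem~2 of \cite{chatterjee13} with the right side
halved.

\begin{thm}\label{msethm}
Under the hypotheses of Theorem~\ref{lassothm},
\[
\ee\bigl(\widehat{\mathrm{MSPE}}(\bt^K)\bigr)\le
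KM\sigma\sqrt{\frac{2\log(2p)}{n}}.
\]
\end{thm}

\section{Proofs of Theorems \ref{lassothm} and \ref{msethm}}\label{proofs}
\begin{proof}[Proof of Theorem~\ref{lassothm}]
Write $\bt:=\bt^K$ and $d_i(\bu):=(\bu-\bs)\cdot\bbx_i$. For $0\le s\le1$ the
point $(1-s)\bt+s\bs$ lies in $B$, and its residual sum of squares is
$\sum_i(\ve_i-(1-s)d_i(\bt))^2$. This is smallest at $s=0$, so its derivative
there, $2\sum_i(\ve_i-d_i(\bt))d_i(\bt)$, is nonnegative. In other words,
\begin{equation}\label{first}
W:=\sum_{i=1}^n\ve_i\,\bs\cdot\bbx_i\le
\sum_{i=1}^n\bigl(\ve_i\,\bt\cdot\bbx_i-d_i(\bt)^2\bigr).
\end{equation}
Note that $\ee W=0$ by \eqref{error}. For $\bu,\bv\in B$, define
\begin{align*}
\xi_i(\bu,\bv)&:=\ve_i\,\bu\cdot\bbx_i-d_i(\bu)d_i(\bv),\\
S(\bu,\bv)&:=\sum_{i=1}^n\xi_i(\bu,\bv)+n\,(\bu-\bs)\cdot\Sigma(\bv-\bs).
\end{align*}
Again by \eqref{error}, $S=\sum_i(\xi_i-\ee\xi_i)$ at each fixed pair
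$(\bu,\bv)$.

The ball $B$ is the convex hull of the set $V$ of the $2p$ points
$\pm K\mathbf{e}_j$, where $\mathbf{e}_1,\ldots,\mathbf{e}_p$ is the standard
basis. Since $S$ is affine in each argument, the two arguments can be moved in
turn to points of $V$ without decreasing $S$. Together with \eqref{first},
this gives
\begin{equation}\label{key}
W+n\|\bt-\bs\|_\Sigma^2\le S(\bt,\bt)\le\max_{\bu,\bv\in V}S(\bu,\bv).
\end{equation}
By \eqref{range}, $|\bu\cdot\bbx_i|\le KM$ and $|d_i(\bu)|\le 2KM$ for all
$\bu\in B$, and hence
\[
\max_{\bu,\bv\in V}|\xi_i(\bu,\bv)|\le KM|\ve_i|+4K^2M^2.
\]
The right side has $L^2$ norm at most $L:=KM\sigma+4K^2M^2$. Take
expectations in \eqref{key}, and apply Lemma~\ref{maxlmm} of the Appendix to
the i.i.d.\ vectors $(\xi_i(\bu,\bv))_{\bu,\bv\in V}$, which have $m=(2p)^2$
coordinates. The result is
\[
n\,\mathrm{MSPE}(\bt)\le L\sqrt{2n\log m}=2L\sqrt{n\log(2p)}.\qedhere
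\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{msethm}]
A linear function on $B$ is largest at a point of $V$, so \eqref{first} gives
\[
W+n\,\widehat{\mathrm{MSPE}}(\bt)\le
\max_{\bu\in V}\sum_{i=1}^n\ve_i\,\bu\cdot\bbx_i.
\]
The summands have mean zero. Take expectations and apply Lemma~\ref{maxlmm}
with $m=2p$ and $L=KM\sigma$.
\end{proof}

\section*{Appendix}
The lemma below is a first moment version of Nemirovski's inequality. The
proof follows his method of expanding a smooth convex function one summand at
a time, as presented in \cite[Section~2]{dgvw10}, with a smoothed maximum in
place of a squared $\ell^r$ norm. The same smoothed maximum is the potential
in the analysis of exponential weights \cite[Chapter~2]{cl06}, and is used
with Lindeberg's method in \cite{chatterjee05}. For the general passage from
such deterministic inequalities to maximal inequalities, see \cite{kst08,
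rs15}. We write $\|\bx\|_\infty:=\max_k|x_k|$.

\begin{lmm}\label{maxlmm}
Let $\bxi_1,\ldots,\bxi_n$ be i.i.d.\ random vectors in $\rr^m$, $m\ge2$, with
mean $\bmu$ and $(\ee\|\bxi_1\|_\infty^2)^{1/2}\le L<\infty$. Then
\[
\ee\Bigl(\max_{1\le k\le m}\sum_{i=1}^n(\xi_{i,k}-\mu_k)\Bigr)\le
L\sqrt{2n\log m}.
\]
\end{lmm}

\begin{proof}
We may assume $L>0$. For $t>0$ let $F(\bx):=t^{-1}\log\sum_k e^{tx_k}$, which
lies between $\max_k x_k$ and $\max_k x_k+t^{-1}\log m$. The second
derivative of $F$ at any point $\bx$ in the direction $\bh$ is
\[
t\Bigl(\sum_k q_kh_k^2-\Bigl(\sum_k q_kh_k\Bigr)^2\Bigr),
\quad\text{where } q_k:=\frac{e^{tx_k}}{\sum_l e^{tx_l}}.
\]
This is $t$ times a variance, and lies between $0$ and $t\|\bh\|_\infty^2$.
By Taylor's theorem,
\[
0\le F(\bx+\bh)-F(\bx)-\nabla F(\bx)\cdot\bh\le\frac t2\|\bh\|_\infty^2.
\]
For fixed $\bx$, the upper bound with $\bh=\bxi_i$ and then the lower bound
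with $\bh=\bmu$ give
\[
\ee F(\bx+\bxi_i)\le F(\bx)+\nabla F(\bx)\cdot\bmu+\frac{tL^2}{2}
\le F(\bx+\bmu)+\frac{tL^2}{2}.
\]
By independence, we may therefore replace $\bxi_1,\ldots,\bxi_n$ by $\bmu$ one
at a time, at a cost of $tL^2/2$ each, to get
\[
\ee F(\bxi_1+\cdots+\bxi_n-n\bmu)\le F(\mathbf{0})+\frac{ntL^2}{2}
=\frac{\log m}{t}+\frac{ntL^2}{2}.
\]
Since $F$ dominates the maximum, the value $t=L^{-1}\sqrt{2(\log m)/n}$ gives
the claim.
\end{proof}

\end{document}
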